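\documentclass[a4paper,10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=25mm]{geometry}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\G}{\mathcal{G}}

\title{Minimal penalties for hidden Markov cluster structure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how much code length a hidden Markov model with
$m$ clusters saves on $n$ symbols of pure noise. This saving is the
least that a Minimum Description Length (MDL) criterion must charge in
order to find the number of clusters. For large fixed $m$ its order is
$m^3\log\log n$, although the model has only about $m^2$ parameters.
For $m$ between $10\log n$ and a small power of $n$ its order is
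$m^2\log n$, a constant fraction of the full cost of the Normalized
Maximum Likelihood (NML) model. It follows that, without a prior bound
on $m$, the smallest consistent penalty per parameter has order
$\log n$. Hence the MDL penalty is minimal up to a constant factor,
and the Hannan--Quinn penalty fails for every choice of its constant.
This is in contrast with Markov chains and location mixtures, where
every positive multiple of the MDL penalty is consistent.

\medskip
\noindent\textbf{Keywords:} minimum description length, stochastic
complexity, hidden Markov model, number of clusters, likelihood ratio,
minimal penalty.
\end{abstract}

\section{Introduction}

The MDL principle compares model classes by the code lengths they give
to the data~\cite{Rissanen}. A class is charged for its best fit and
for its ability to fit other data. In the NML model~\cite{Shtarkov}
the second charge is the logarithm of a normalizing constant. In
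regular classes it is close to $\frac12\log n$ per parameter, which is
also the BIC penalty.

In MDL clustering~\cite{Kontkanen} the classes are indexed by the
number of clusters. Nicorici, Yli-Harja and Astola~\cite{Nicorici}
showed how to compute in linear time the normalizing constant for the
vector of cluster labels, with the aim of estimating that number. Here
we ask how large the charge must be for such an estimate to be correct.
We let neighbouring labels be dependent and we sum them out of the
likelihood, so that the clusters are the states of a hidden Markov
model (HMM).

In the cases understood so far, the MDL penalty is far larger than
necessary. Hannan and Quinn~\cite{HQ} showed for autoregressions that a
multiple of $\log\log n$ per parameter suffices. For the order of a
Markov chain, BIC is consistent with no prior bound~\cite{CS}, and so
is every positive multiple of it~\cite{Csiszar}. Van
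Handel~\cite{vH} reached $\log\log n$ under a growing bound, and
highlighted the question whether $\log n$ is the price of having no
bound. For location mixtures with bounded parameters, Gassiat and van
Handel~\cite{GvH} proved that it is not. They name HMMs as the
motivating open case.

For HMMs, universal coding bounds the log-likelihood ratio by
$O(m^2\log n)$, which gives consistency for penalties heavier than
BIC~\cite{Finesso,LN,GB}. Gassiat and Keribin~\cite{GK} showed that the
ratio can diverge already for two states against one. Recent work
treats the marginal likelihood~\cite{CFK}, and obtains $O(\log\log n)$
for finitely many nested models under regularity conditions on each of
them~\cite{BICgen}. In this study we find the order of the ratio in
both $n$ and $m$, for fixed $m$ and for $m$ beyond $\log n$, with no
restriction on the fitted parameters. It turns out that for HMMs
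$\log n$ per parameter \emph{is} the price of having no bound.

The reason is that states which only wait, for widely different times,
make the likelihood very sensitive to all the other parameters. Each
such state can multiply the sensitivity by a power of $\log n$, and no
more. Both halves of this statement were suggested by the coin problem
for branching programs of bounded width~\cite{BV,Steinberger}. Our
likelihood ratios are partition functions of a disordered pinning
model, and we organize their third moment as Caravenna, Sun and
Zygouras~\cite{CSZ} do for directed polymers.

Section 2 gives the notation and the results. Section 3 constructs the
models used for the lower bounds, section 4 studies their generating
function, and section 5 completes the lower bounds. Sections 6 to 8
prove the upper bound. Section 9 treats the estimated number of
clusters, and section 10 concludes.

\section{MDL clustering with a hidden clustering vector}

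The data $x^n$ take values in an alphabet of $r\ge2$ letters. In the
class $\mathcal M_m$ the clustering vector
$y^n\in\{1,\ldots,m\}^n$ is a Markov chain with transition matrix $Q$.
Given $y^n$ the letters are independent, and $x_t$ has law $b_{y_t}$.
The parameter $\theta=(Q,b)$ has $d_m=m(m+r-2)$ free coordinates. Put
$A_\theta(a)_{iy}=b_i(a)Q_{iy}$, and for a string $w$ let $A_\theta(w)$
be the product of the matrices of its letters. The probability of $w$
from the first label $i$, and the maximum likelihood, are
\[
P_{i,\theta}(w)=\sum_y A_\theta(w)_{iy},\qquad
\hat P_m(w)=\max_{i,\theta}P_{i,\theta}(w).
\]

A \emph{source} $P_0$ is a stationary HMM with irreducible transition
matrix. Its \emph{order} $m_0$ is the least number of states of a
stationary HMM with the same law. A \emph{noise source} is an i.i.d.\
source with at least two letters of positive probability, and it has
order one. For $X^n$ drawn from $P_0$, the code length saved by
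$\mathcal M_m$ is
\[
\G_n(m)=\log\frac{\hat P_m(X^n)}{P_0(X^n)}.
\]
Logarithms are natural. The letters $c$ and $C$ denote positive
absolute constants, which may change from line to line.

The NML normalizing constant is $C_n(m)=\sum_{x^n}\hat P_m(x^n)$. For
$s$ symbols and lengths up to $n$, the Dirichlet$(\frac12)$ mixture is
at least $(Cn)^{-(s-1)/2}$ times the multinomial maximum
likelihood~\cite{DMPW}. Applying this to every row of $Q$ and $b$ and
summing over $y^n$ gives the known bound
$C_n(m)\le(Cn)^{d_m/2}$~\cite{LN,GB}. By Markov's inequality and the
Borel--Cantelli lemma, almost surely for all large $n$ and all $m$,
\begin{equation}\label{eq:crude}
\G_n(m)\le\frac{d_m}{2}\log(Cn)+2\log(mn).
\end{equation}

\begin{theorem}\label{th:fixed}
{\rm(a)} For every source and every $m$, almost surely
\[
\limsup_{n\to\infty}\frac{\G_n(m)}{\log\log n}\le Cm^2(m+r).
\]
{\rm(b)} For every noise source and every $m\ge200$, one has
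$\G_n(m)\ge cm^3\log\log n$ with probability tending to one.
\end{theorem}

\begin{theorem}\label{th:growing}
For every noise source there is $\epsilon>0$ such that, if
$10\log n\le m=m(n)\le n^\epsilon$, then with probability tending to
one
\[
c\,m^2\log n\le\G_n(m)\le m^2\log n.
\]
\end{theorem}

\begin{theorem}\label{th:penalty}
Let $0<\omega(n)=o(n)$, and let $\hat m_n$ minimize
$-\log\hat P_m(X^n)+d_m\,\omega(n)$.

{\rm(a)} Let the minimum be over all $m\ge1$. If
$\liminf\omega(n)/\log n>\frac12$, then for every source
$\hat m_n=m_0$ eventually almost surely. If $\omega(n)\le c\log n$,
then for every noise source $\hat m_n\to\infty$ in probability.

{\rm(b)} Let the minimum be over $m\le\bar m$, with $\bar m$ fixed. If
$m_0\le\bar m$ and $\omega(n)\ge C\max(\bar m,m_0^2)\log\log n$, then
$\hat m_n=m_0$ eventually almost surely. If $\bar m\ge\max(200,r)$ and
$\omega(n)\le c\,\bar m\log\log n$, then for every noise source
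$P_0(\hat m_n=1)\to0$.
\end{theorem}

\section{Models for encoding noise}

Fix a noise source in which the letters $0$ and $1$ have probabilities
$p_0,p_1>0$. Read the data in pairs of letters. Call the equally likely
pairs $01$ and $10$ \emph{bits}, and call every other pair a
\emph{terminator}. A \emph{word} is a run of bits, possibly empty,
followed by a terminator. Under $P_0$ the words are i.i.d.\ with some
law $p$, and their mean length is $2/(1-2p_0p_1)\le4$ letters.

Let $k=2^\ell\ge2$, and let $v=(v_{ij})$ be a unit vector in
$\mathbb R^{k^2}$, indexed by pairs of $\ell$-bit strings. If the first
$2\ell+1$ bits of a word are $i$, then $j$, then a sign $\pm$, put
$\xi_v=\pm v_{ij}$. On words with fewer bits put $\xi_v=0$. Then
$p(1+\xi_v)$ is a law on words, with the same distribution of lengths
as $p$. With $\sigma^2=2(p_0p_1)^{2\ell+1}$ and
$\zeta_v=\xi_v/\sigma$, one has under $p$
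\begin{equation}\label{eq:zeta}
E\zeta_v=E\zeta_v^3=0,\qquad E\zeta_v\zeta_{v'}=\langle v,v'\rangle .
\end{equation}

A control chain decides which words are perturbed. Take any function
\begin{equation}\label{eq:R}
R(t)=R_\infty+\sum_{i=1}^h R_i\,e^{-t/T_i},\qquad
R_\infty,R_i>0,\quad 0<T_i\le T,\quad R(0)\le\sigma .
\end{equation}
For $t\ge1$, $R(t)/\sigma$ is the $t$-th moment of a probability
measure on the points $1$, $e^{-1/T_i}$ and $0$. The Jacobi matrix of
this measure is symmetric, nonnegative and irreducible, and its
eigenvalues are the atoms. Conjugating it by its Perron vector, as
in~\cite{KM}, gives a reversible chain with at most $h+2$ states. This
chain has a state $0$ with $t$-step return probability $R(t)/\sigma$
and stationary probability $R_\infty/\sigma$. Its correlations at
distance $t$ are at most $e^{-t/T}$.

Start the control chain from its stationary law, and let it make one
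step per word. Draw the word from $p(1+\xi_v)$ when the chain is at
$0$, and from $p$ otherwise. Call the resulting process $P_v$.

The process $P_v$ is an HMM with at most $10(h+5k)$ states. To see
this, generate it pair by pair. Each pair is a terminator with
probability $1-2p_0p_1$, and then the control chain moves. Away from
$0$ only the control state is remembered. At $0$ the bits are uniform
and are remembered until $\ell$ of them, forming $i$, have appeared.
Then $i$ is replaced in memory by a uniform $j$ and a sign drawn with
probabilities $(1\pm v_{ij})/2$. These bits are output and erased one
at a time, and later bits are uniform. This uses at most
$(h+1)+(k-1)+(4k-1)\le h+5k$ memory states. A pair has five types: the
two bits, and terminators beginning with $0$, with $1$, or with another
letter. Given the type, its two letters are independent. So the memory
state, the type and the position in the pair form a hidden state.

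For a nonempty set $S=\{t_1<\cdots<t_q\}$ put
$R(S)=\prod_{l<q}R(t_{l+1}-t_l)$. Let $\zeta_v(t)$ be the value of
$\zeta_v$ on word $t$. Expanding the product over the perturbed words
shows that the density of $P_v$ with respect to $P_0$ on the first $t$
words is
\begin{equation}\label{eq:W}
W_v^t=1+R_\infty\sum_{\emptyset\ne S\subseteq\{1,\ldots,t\}}
R(S)\prod_{s\in S}\zeta_v(s).
\end{equation}
The products in this sum are orthonormal. Norms and expectations in
the next two sections are under $P_0$.

\section{Generating function}

By (\ref{eq:zeta}) and (\ref{eq:W}), the covariance of two densities is
a generating function in $\rho=\langle v,v'\rangle$,
\begin{equation}\label{eq:gf}
E\,W_v^tW_{v'}^t-1=R_\infty^2
\sum_{\emptyset\ne S\subseteq\{1,\ldots,t\}}R(S)^2\rho^{|S|}.
\end{equation}
We choose $R$ so that the typical power of $\rho$ is a large number
$D$. Then even nearby vectors $v$ give almost uncorrelated densities.
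Put
\[
J=\lfloor k^2\log D/10\rfloor,\qquad T=\lceil n/J\rceil,
\]
and assume that
\begin{equation}\label{eq:cond}
\sum_{t\ge1}R(t)^2e^{-t/T}\le1-\frac1D,\qquad
TR_\infty^2\le\frac CD,\qquad
\sum_{t=1}^nR(t)^2\le1+\frac{CJ}D .
\end{equation}
Summing first over $\min S$ and then over the gaps of $S$, the first
condition gives
\begin{equation}\label{eq:var}
\|W_v^t-1\|_2^2\le t\,R_\infty^2\,e^{t/T}D .
\end{equation}

\begin{proposition}\label{pr:transfer}
Let $n\to\infty$ with $D\to\infty$, $J\le n$ and $J=o(\sqrt D)$.
Suppose that {\rm(\ref{eq:R})} and {\rm(\ref{eq:cond})} hold, and that
$\|W_v^T-1\|_1\ge c_1$ for all $v$, where $c_1>0$ is a constant. If
$m\ge10(h+5k)$, then $P_0\bigl(\G_n(m)\ge c_1^2J/200\bigr)\to1$.
\end{proposition}

\begin{proof}
Let $\bar P$ be the average of $P_v$ over the unit sphere. We first
show that $\bar P$ is close to $P_0$. Take $t=n$ in (\ref{eq:gf}), with
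$v$ and $v'$ independent and uniform. If $|\rho|\le1-D^{-1/2}$, then
$|\rho|\sum_{t\le n}R(t)^2\le1-D^{-1/2}/2$. So (\ref{eq:gf}) is at most
$2nR_\infty^2\sqrt D\le CJ/\sqrt D\to0$. The other values of $\rho$
have probability at most $(2D^{-1/2})^{(k^2-1)/2}\le D^{-k^2/6}\le
e^{-5J/3}$, and for them (\ref{eq:gf}) is at most $CJe^J$ by
(\ref{eq:var}). Hence the density of $\bar P$ on $n$ words tends to $1$
in $L^2$. These words determine $X^n$, so the total variation distance
between the laws of $X^n$ under $\bar P$ and $P_0$ tends to zero.

Next, each single $P_v$ is far from $P_0$. The event $B=\{W_v^T>1\}$
satisfies $P_v(B)-P_0(B)\ge c_1/2$. Take $J'=\lfloor J/10\rfloor$
consecutive groups of $T$ words, at most $n/5$ words in all. Let $B'$
be the event that they end within $n$ letters and that a fraction at
least $P_0(B)+c_1/4$ of the groups lie in $B$. Hoeffding's inequality
gives $P_0(B')\le e^{-c_1^2J'/8}$. Under $P_v$, the indicators of groups
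$i$ apart have covariance at most $e^{1-i}$. So Chebyshev's inequality
gives $P_v(B')\to1$, uniformly in $v$. The part of $B'$ on which
$P_v(X^n)\le e^{c_1^2J'/16}P_0(X^n)$ has $P_v$-probability at most
$e^{-c_1^2J'/16}$.

Thus $\G_n(m)\ge c_1^2J'/16$ with probability tending to one under
$P_v$, uniformly in $v$. The same then holds under $\bar P$, and
therefore under $P_0$.
\end{proof}

\section{Recursion formulas}

It remains to choose $R$ so that $\|W_v^T-1\|_1\ge c$. A lower bound on
the variance is not enough, because the variance could come from very
rare data.

\subsection*{Fixed number of clusters: proof of Theorem~\ref{th:fixed}(b)}

Let $k$ be the largest power of two not exceeding $m/100$, and put
\[
h=\lfloor m/20\rfloor,\qquad L=\lfloor(\log n)^{1/3}\rfloor,\qquad
D=2L^h,\qquad M=\lfloor T^{1/(3h+2)}\rfloor .
\]
Note that $M$ grows like a power of $n$. In (\ref{eq:R}) take
\[
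T_i=M^{3i-1},\qquad a_i=L^{1-i}-L^{-i},\qquad
R_i^2=\frac{2a_i}{T_i},\qquad R_\infty^2=\frac{L^{-h}}{4T}.
\]
Then $R(0)\to0$. In the first sum of (\ref{eq:cond}), the square of the
$i$-th term of $R$ contributes at most $a_i$, and $R_\infty^2$ at most
$L^{-h}/4$. The cross terms contribute $O(M^{-1/2})$, even without the
factor $e^{-t/T}$. Since $\sum a_i=1-L^{-h}$, all of (\ref{eq:cond})
holds for large $n$.

We build a test statistic level by level. For each interval of
$\Delta_i=M^{3i+1}$ consecutive words we define a multilinear
polynomial $\Xi_i$ in the $\zeta_v(t)$ of that interval, with no
constant term. Let $\Xi_0$ be their sum. Given the polynomials
$\Xi_{i-1}(1),\ldots,\Xi_{i-1}(M^2)$ of consecutive intervals, put
\[
\Phi=\sum_{q=1}^{L^2}\ \sum_{1\le e_1<\cdots<e_q\le M^2}\
\prod_{l<q}R_i\exp\Bigl(-\frac{e_{l+1}-e_l+1}{M}\Bigr)
\prod_{l\le q}\Xi_{i-1}(e_l).
\]
Let $\Xi_i$ be the sum of $M$ consecutive copies of $\Phi$. Two times
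in intervals $e<e'$ differ by at most $(e'-e+1)T_i/M$. Hence, by
induction, the coefficient of $\prod_{t\in S}\zeta_v(t)$ in $\Xi_i$
lies in $[0,R(S)]$.

Put $s_i=E\,\Xi_i^2/\Delta_i$, so that $s_0=1$. The terms of $\Phi$ are
orthogonal. Summing over one gap $e_{l+1}-e_l$ contributes the factor
$R_i^2\Delta_{i-1}s_{i-1}(M/2+O(1))=a_is_{i-1}(1+O(1/M))$. Each gap has
mean $O(M)$, so the restriction $e_q\le M^2$ removes a fraction
$O(L^2/M)$ of the total. This gives the recursion
\begin{equation}\label{eq:rec}
s_i=\bigl(1+O(L^2/M)\bigr)\,s_{i-1}\sum_{q=0}^{L^2-1}(a_is_{i-1})^q .
\end{equation}
Since $a_iL^{i-1}=1-1/L$, induction shows that $s_i/L^i-1$ is smaller
than every power of $1/L$, for all $i\le h$.

The kurtosis of a centred variable $\Xi$ is
$E\,\Xi^4/(E\,\Xi^2)^2$. By hypercontractivity~\cite[Chapter~10]{OD}, a
multilinear polynomial of degree $q$ in independent centred variables
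of kurtosis at most $4$ has kurtosis at most $C^q$. A sum of $M$
independent copies of a variable of kurtosis $\kappa$ has kurtosis
$3+(\kappa-3)/M$. As $E\zeta_v^4\le\sigma^{-2}$ and $C^{L^2}=o(M)$,
every $\Xi_i$ has kurtosis at most $4$.

Let $F$ be the sum of the $\lfloor T/\Delta_h\rfloor$ consecutive copies
of $\Xi_h$ within the first $T$ words, and write $W=W_v^T$. Then
$\|F\|_2^2\sim TL^h$ and $\|F\|_4\le\sqrt2\|F\|_2$. The bound on the
coefficients gives
\[
E\,F(W-1)\ge R_\infty\|F\|_2^2=\bigl(\tfrac12+o(1)\bigr)\|F\|_2 .
\]
By H\"older's inequality the left side is at most
$\|F\|_4\|W-1\|_1^{1/2}\|W-1\|_2^{1/2}$, and $\|W-1\|_2\le C$ by
(\ref{eq:var}). Hence $\|W-1\|_1\ge c$. Proposition~\ref{pr:transfer}
applies, and $J\sim k^2h\log\log n/30\ge cm^3\log\log n$. \qed

\subsection*{Growing number of clusters: proof of Theorem~\ref{th:growing}}

The upper bound is (\ref{eq:crude}). For the lower bound let
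$\gamma\le1/8$ be a small absolute constant, fixed below. Until then
$c$, $C$ and the constants in $\asymp$ do not depend on $\gamma$. Take
$k$ as before, and
\[
h=\lfloor\tfrac13\log_2n\rfloor,\quad D=2^{2\gamma h},\quad
T_i=2^{-i}T,\quad R_i=\beta T_i^{-1/2-\gamma},\quad
R_\infty=\beta T^{-1/2-\gamma}.
\]
Choose $\beta$ so that the first condition in (\ref{eq:cond}) is an
equality. Then
\begin{equation}\label{eq:power}
R(t)\asymp\beta\bigl(T_h+\min(t,T)\bigr)^{-1/2-\gamma},\qquad
\beta^2\asymp\gamma T_h^{2\gamma},\qquad TR_\infty^2\asymp\gamma/D .
\end{equation}
The third condition holds because
$\sum_{t\le n}R(t)^2\min(1,t/T)\le CJ/D$. If $\epsilon$ is small, then
$J=o(\sqrt D)$, $T_h\ge\sqrt n$ and $R(0)\le Cn^{-1/4}\le\sigma$. Also
$10(h+5k)\le m$.

Let $\Gamma(y)$ be the sum of $R(S)^2$ over the sets with $\min S=0$
and $\max S=y$. For $T_h\le Y\le T$, (\ref{eq:power}) gives
\[
1-\sum_{t\ge1}R(t)^2e^{-t/Y}\ge\frac1D+c\sum_{2Y\le t\le T}R(t)^2
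\ge c\,(T_h/Y)^{2\gamma}.
\]
The reciprocal of the left side is $\sum_y\Gamma(y)e^{-y/Y}$, so
\begin{equation}\label{eq:Gamma}
\sum_{y\le Y}\Gamma(y)\le C(Y/T_h)^{2\gamma}.
\end{equation}

We first bound the variance of $W=W_v^T$ from below. The measure
$R(t)^2e^{-t/T}$ has mass $1-1/D$, and its first moment is at most
$C\gamma T/D\le T/(8D)$. For $q\le D/2$, its $q$-fold convolution thus
has mass at least $1/2$, of which at most $1/8$ lies beyond $T/2$.
Hence $\sum_{y\le T/2}\Gamma(y)\ge D/8$, and
$\|W-1\|_2^2\ge cTR_\infty^2D\ge c\gamma$.

Now expand $EW^3$ by (\ref{eq:W}) as a sum over three sets of times. By
(\ref{eq:zeta}), a term vanishes unless every time that occurs belongs
to exactly two of the sets. Label the time by that pair, and split the
times into maximal runs with the same label. Terms with at most one run
sum to $1+3\|W-1\|_2^2\le C$. For $q\ge2$ runs there are
$3\cdot2^{q-1}$ labellings. Let $y_l$ be the span of run $l$, and $x_l$
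the gap after it. One set of run $l+1$ was last used in run $l$. The
other was last used in run $l-1$, or is new if $l=1$. So for a given
first time, labelling, spans and gaps, the terms sum to
\[
R_\infty^3\,\Gamma(y_1)R(x_1)\Gamma(y_q)
\prod_{l=2}^{q-1}\Gamma(y_l)R(x_l)R(x_{l-1}+y_l+x_l).
\]
Summing over $y$ in dyadic ranges with (\ref{eq:power}) and
(\ref{eq:Gamma}) gives
\[
\mathcal K(x,x'):=R(x')\sum_{y\le T-x-x'}\Gamma(y)R(x+y+x')
\le C\gamma\,(x')^{-1/2-\gamma}(x+x')^{-1/2+\gamma}.
\]
Splitting the next sum at $x'=x$, one obtains
\begin{equation}\label{eq:schur}
\sum_{x'\ge1}\mathcal K(x,x')\,(x')^{-1/4}\le C\gamma\,x^{-1/4}.
\end{equation}
Insert the factor $(T/x_{q-1})^{1/4}\ge1$ and apply (\ref{eq:schur})
$q-2$ times. The remaining sum over $x_1$ is
$\sum_{x\le T}R(x)(T/x)^{1/4}\le CTR_\infty$. The sums over $y_1$ and
$y_q$ are each at most $CD$, and the first time has at most $T$ values.
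Thus $q$ runs contribute at most
$C(C\gamma)^{q-2}(TR_\infty^2D)^2$.

Fix $\gamma$ so small that this series converges and the earlier
requirement $C\gamma\le1/8$ holds. Then $EW^3\le C$. Since $W\ge0$, the
Cauchy--Schwarz inequality gives
$\|W-1\|_1\ge\|W-1\|_2^4/\|W-1\|_3^3\ge c$.
Proposition~\ref{pr:transfer} applies, and $J\ge cm^2\log n$. \qed

\section{Time scales}

We turn to Theorem~\ref{th:fixed}(a). The plan is to show that, on the
parameters that matter, the likelihood is close to a polynomial of
degree $(\log n)^{Cm}$.

Fix $m$ and a source. Let $N\to\infty$ through powers of two, and put
$\Lambda=\log N$. The symbols $O$ and $o$ may depend on $m$, $r$ and
the source. A quantity is \emph{moderate} if for large $N$ its absolute
value is at most $\Lambda^C$, with $C$ absolute. It is
\emph{negligible} if it is $O(N^{-a})$ for every $a$. All estimates are
uniform in strings and parameters.

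Round each row $(p_1,\ldots,p_s)$ of $Q$ and $b$ to the probability
vector proportional to $\lfloor Nsp_i\rfloor+1$. No entry decreases by
more than a factor $1+1/N$, so the probability of a string of length at
most $N$ decreases by at most a factor $e^2$. The rounded parameters
form a set $\Theta$ of size $N^{O(1)}$, with entries at least $N^{-2}$.
Let $\theta_0$ be the rounded parameter of the source.

A \emph{path} along $w$ is a sequence of states $y_0,\ldots,y_{|w|}$,
with weight $\prod_tA_\theta(w_t)_{y_{t-1}y_t}$. Two paths \emph{meet}
if they are in the same state at the same time. For $1\le j\le m$ let
$F_j(\theta,w)$ be the total weight of the ordered $j$-tuples of paths
of which no two meet. This is the sum of the entries of a product of
matrices indexed by $j$-tuples of distinct states, each with entries in
$[N^{-O(1)},1]$. Changing the first and the last step shows that
\begin{equation}\label{eq:ratio}
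\text{any two entries of such a product have ratio at most }N^{O(1)}.
\end{equation}
Therefore the functions
\[
f_0(\theta,w)=\log\frac{F_1(\theta,w)}{F_1(\theta_0,w)},\qquad
f_j(\theta,w)=\log\frac{F_j(\theta,w)}{F_1(\theta,w)^j}\quad(1\le j\le m)
\]
are additive under concatenation up to an error $O(\Lambda)$.

\begin{lemma}\label{le:scales}
Let $K=\Lambda^5$. There are nonrandom powers of two
$\tau_j(\theta)\le N$, with $\tau_1=N$, such that outside an event of
negligible probability
\begin{equation}\label{eq:scales}
-K\Bigl(1+\frac{|w|}{\tau_j(\theta)}\Bigr)\le f_j(\theta,w)
\le K-\frac{|w|}{K\tau_j(\theta)}
\end{equation}
for all $\theta\in\Theta$, all $0\le j\le m$ and all substrings $w$ of
$X^N$.
\end{lemma}

\begin{proof}
Write $f=f_j(\theta,\cdot)$ and $M=\Lambda^2$. Then $f$ is additive up
to $M$, and $|f|\le M$ on single letters. Also $f\le M$ on all
substrings of $X^N$. For $j\ge1$ this is clear. For $j=0$ it holds
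outside a negligible event, by Markov's inequality and
$P_0(w)\le e^2F_1(\theta_0,w)$.

Call a string a \emph{drop} if $f\le-5M$ on it, and let $\kappa(w)$ be
the largest number of disjoint drops in $w$. Cutting $w$ at the ends of
these drops gives $f(w)\le M-M\kappa(w)$. Cutting instead each time a
drop is first completed gives at most $\kappa(w)+1$ pieces, each with
$f\ge-7M$. Hence $f(w)\ge-8M(\kappa(w)+1)$.

Let $\tau\le\infty$ be the least $t$ such that, from some initial state
of the source, $X^t$ contains a drop with probability more than $1/2$.
By the strong Markov property, a given window shorter than $\tau$
contains $q$ disjoint drops with probability at most $2^{-q}$. By
irreducibility, a window of length $\tau+O(1)$ contains a drop with
probability bounded below, whatever the past. So a window of length
$\lceil\Lambda^2\tau\r\rceil$ contains none with negligible probability.
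A union bound over windows and parameters gives
\[
\frac{|w|}{2\Lambda^2\tau}-1\le\kappa(w)\le
2\Lambda^2\Bigl(1+\frac{|w|}\tau\Bigr).
\]
Take for $\tau_j(\theta)$ the largest power of two not exceeding
$\min(\tau,N)$. As $f_1=0$, this gives $\tau_1=N$.
\end{proof}

Fix data for which (\ref{eq:scales}) holds; substrings below are
substrings of these data. If $\tau_0(\theta)<N/(4K^2)$, then
$f_0(\theta,X^n)\le-K$ for $N/2\le n\le N$, and we \emph{discard}
$\theta$. Group the other parameters by the vector
$(\tau_2,\ldots,\tau_m)$. There are at most $(2\Lambda)^m$ groups, and
they do not depend on the data.

Fix a group $V_0$. Identify a parameter with the vector
$u\in\mathbb R^d$ of the logarithms of its $d=m(m+r)$ entries, and put
$V=V_0+[-N^{-2},N^{-2}]^d$. The matrices $A_u$ make sense for all
$u\in V$, and within one cube the logarithm of a path weight changes by
$O(1/N)$. With $K_1=K^4$, (\ref{eq:ratio}) and (\ref{eq:scales}) give
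for every substring $w$
\begin{equation}\label{eq:osc}
\Bigl|\log\frac{A_u(w)_{iy}}{A_{u'}(w)_{iy}}\Bigr|\le K_1
\quad(u,u'\in V),\qquad
f_j(u,w)\ge-3K\quad(u\in V,\ j\ge1,\ |w|\le\tau_j).
\end{equation}

\section{Polynomial approximation}

The first lemma is a quantitative form of the
Bernstein--Walsh--Siciak theorem, proved by the standard
$\bar\partial$ method. The point is that the degree does not depend on
the number $k$ of functions.

\begin{lemma}\label{le:tube}
Let $1\le D,M\le N$. Let $p_1,\ldots,p_k$ be real polynomials of degree
at most $D$ with $|p_i|\le M$ on $V$. Let $\Psi$ be holomorphic and
bounded by $N$ on
$\{z\in\mathbb C^k:|\operatorname{Re}z_i|<2M,\ |\operatorname{Im}z_i|<1\}$.
Then $\Psi(p_1,\ldots,p_k)$ is within $e^{-\Lambda^4}$ on $V$ of a
polynomial of degree at most $CDM\Lambda^4$.
\end{lemma}

\begin{proof}
Let $\varphi$ be the extremal function of $V$. This is the supremum of
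the plurisubharmonic functions on $\mathbb C^d$ that are at most $0$ on
$V$ and at most $\log^+|z|$ plus a constant. For $[-1,1]^d$ it equals
$\max_i\mathcal J(z_i)$, where
$\mathcal J(z)=\log|z+\sqrt{z^2-1}|$~\cite[Chapter~5]{Klimek}. Since
$V$ is a union of cubes, $\varphi\le CN\sqrt t$ within distance $t$ of
$V$. Translating the competitors, an argument due to B\l ocki, gives
\begin{equation}\label{eq:holder}
|\varphi(z)-\varphi(z')|\le CN|z-z'|^{1/2}.
\end{equation}
So $\varphi$ is continuous and plurisubharmonic, of logarithmic growth.

Put $\delta=1/(2DM)$ and $\Omega=\{\varphi<\delta\}$. Each
$\mathcal J(p_i/M)/D$ is a competitor, so $p=(p_i)$ maps $\Omega$ into
the domain of $\Psi$. In the same way the coordinates are $O(\Lambda)$
on $\Omega$. By (\ref{eq:holder}) there is a smooth cutoff $\chi$
supported in $\Omega$, equal to $1$ where $\varphi\le\delta/2$, with
gradient at most $N^{O(1)}$. Let $q=\lceil4\Lambda^4/\delta\rceil$.
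H\"ormander's theorem~\cite[Theorem~4.4.2]{Hormander} gives a solution
of $\bar\partial\psi=\Psi(p)\bar\partial\chi$ with
\[
\int|\psi|^2e^{-2q\varphi}(1+|z|^2)^{-2}
\le\int|\Psi(p)\bar\partial\chi|^2e^{-2q\varphi}
\le N^{O(1)}e^{-q\delta}.
\]
The function $\chi\Psi(p)-\psi$ is entire, and this growth bound makes
it a polynomial of degree at most $q+2$. On a ball of radius
$N^{-O(1)}$ about a point of $V$ one has $\varphi\le1/q$, and $\psi$ is
holomorphic. The mean value inequality gives
$|\psi|\le N^{O(1)}e^{-2\Lambda^4}$ on $V$.
\end{proof}

Say that a real function on $V$ \emph{has degree} $D$ if it differs by
a negligible amount from a real polynomial of degree at most $D$. From
now on $\|\cdot\|$ is the maximum norm.

\begin{lemma}\label{le:local}
Let $g=(g_1,\ldots,g_k)$ be at most $N^{O(1)}$ real functions on $V$,
of degree $D\le\sqrt N$ and moderate oscillation. Let $1/\eta\ge1$ be
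moderate, and let $f:V\to\mathbb R$. Suppose that for each $v\in V$
there is a function $\Phi_v$, holomorphic and bounded by $N^{O(1)}$ on
$\|z-g(v)\|<\eta$, such that $f(u)-\Phi_v(g(u))$ is negligible whenever
$u\in V$ and $\|g(u)-g(v)\|<\eta$. Then $f$ has degree $D\Lambda^C$.
\end{lemma}

\begin{proof}
By Cauchy's estimates we may halve $\eta$ and assume that the $g_i$ are
polynomials. By Markov's inequality for polynomials they are
$N^{O(1)}$-Lipschitz on each cube. So there is a set $V_1\subset V$ of
size $N^{O(1)}$ such that $g(V_1)$ is $\eta/16$-dense in $g(V)$.

Put $\lambda=4\Lambda^4/\eta$. For $v\in V_1$ apply
Lemma~\ref{le:tube} to $\log\sum_i(e^{z_i}+e^{-z_i})$ with
$z_i=\lambda(g_i-g_i(v))$, take the real part, and divide by $\lambda$.
This gives a polynomial $\delta_v$ of degree $D\Lambda^C$ within
$\eta/16$ of $\|g-g(v)\|$ on $V$. The weights
\[
\phi_v=e^{-\lambda\delta_v}\Big/\sum_{v'\in V_1}e^{-\lambda\delta_{v'}}
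\]
sum to one, and $\phi_v\le e^{-\Lambda^4}$ where
$\|g-g(v)\|\ge\eta/2$. By Lemma~\ref{le:tube} again, each $\phi_v$ is
within $e^{-\Lambda^4}$ of a polynomial of degree $D\Lambda^C$.

Let $\Pi_v$ be the Taylor polynomial of $\Phi_v$ at $g(v)$, of order
$\lceil\Lambda^2\rceil$. The homogeneous part of order $s$ is at most
$N^{O(1)}(\|z-g(v)\|/\eta)^s$. Hence $f-\Pi_v(g)$ is negligible where
$\|g-g(v)\|\le\eta/2$, and $|\Pi_v(g)|\le e^{\Lambda^3}$ on all of $V$.
So $f-\sum_v\phi_v\Pi_v(g)$ is negligible. It stays so when the
$\phi_v$ are replaced by their polynomials and real parts are taken.
\end{proof}

A \emph{log-sum of order} $q$ is a function
$\log\sum_lc_le^{s_l}$, where $c_l>0$ and each $s_l$ is a sum of at
most $q$ of the variables. On a polydisc of radius $1/q$ about a real
point, all the terms have argument in $(-1,1)$. So the function is
holomorphic there and varies by $O(1)$. Thus Lemma~\ref{le:local}
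applies to log-sums of moderate order whose values are at most
$N^{O(1)}$ in size.

\section{Recursion over the time scales}

Put $\tau_{m+1}=1$. For a single letter $w$ the functions
$\log A_u(w)_{iy}$ are linear in $u$.

\begin{proposition}\label{pr:step}
Let $1\le j\le m$ and $D\le\Lambda^{O(1)}$. If the functions
$\log A_u(w)_{iy}$ have degree $D$ for all substrings with
$|w|\le\tau_{j+1}$, then they have degree $D\Lambda^C$ for all
substrings with $|w|\le\tau_j$.
\end{proposition}

\begin{proof}
Let $|w|\le\tau_j$. Cut $w$ into \emph{blocks} of length
$2\lceil K^3\rceil\tau_{j+1}$ and a shorter remainder. Let $g(u)$ list
the logarithms of the entries of their matrices. These are log-sums of
moderate order in functions of degree $D$. By (\ref{eq:osc}) and
Lemma~\ref{le:local}, they have degree $D\Lambda^C$.

Fix $v\in V_0$ and put $h_t=A_v(w_{t+1}\cdots w_{|w|})\mathbf1$. A
\emph{walker} is a Markov chain along $w$ with transition probabilities
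$A_v(w_t)_{iy}h_t(y)/h_{t-1}(i)$. By (\ref{eq:ratio}), $l\le m$
independent walkers from distinct states avoid meeting on a substring
$w'$ with probability $\exp(f_l(v,w')+O(\Lambda))$. Hence, by
(\ref{eq:scales}), some two of any $j+1$ walkers meet within half a
block with probability $1-o(1)$. For $j=m$ this is trivial. Also, $j$
walkers avoid meeting on all of $w$ with probability at least
$e^{-3K}$.

\emph{Step 1: basins.} Call a run of blocks \emph{clean} if $j$ walkers
from suitable starting states avoid meeting on it with probability at
least $1-1/\Lambda$. The largest probability of avoidance is
submultiplicative. So greedy cutting splits the blocks into moderately
many clean runs and single blocks.

Consider a clean run, with block boundaries $0,\ldots,T+1$ and walkers
$Y^1,\ldots,Y^j$. Let $\rho_a(t)$ be a most probable position of $Y^a$
at boundary $t$, and put $\alpha=1/(4m^2)$. We claim that for every
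state $i$ at a boundary $t\le T$ there is an $a$ such that
\begin{equation}\label{eq:doeblin}
\text{a walker from $i$ is at $\rho_a(t+1)$ at boundary $t+1$ with
probability at least }\alpha .
\end{equation}
Indeed, for some $a$ an independent walker from $i$ meets $Y^a$ in the
first half of the block with probability at least $1/(2m)$. By
coupling, their laws at the midpoint have a common part $\nu$ of at
least this mass. Start a walker at the midpoint from $\nu$, normalized.
Its law is at most $2m$ times that of $Y^a$, so it meets the other
$Y^b$ with probability $o(1)$. It therefore meets $Y^a$ in the second
half with probability $1-o(1)$. By coupling it ends at $\rho_a(t+1)$
with probability at least $1/m-o(1)$, which proves the claim.

Assign each state at each boundary $t\le T$ to one such $a$, called its
\emph{basin}. When $Y^a$ is first found in a basin $b\ne a$, it meets
$Y^b$ at the next boundary with probability at least $\alpha/m$. So
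$Y^a$ stays in basin $a$ with probability $1-o(1)$. As it passes
through $\rho_a(s)$ with probability at least $1/m$, this state lies in
basin $a$, and a walker started there stays in basin $a$ with
probability $1-o(1)$. We now count the last block of the run as a
single block, and record paths only at the boundaries $0,\ldots,T$.

For $u\in V$, give a step from $i$ to $y$ the weight
$A_u(\text{block})_{iy}h(y)/h(i)$, with $h$ taken at the two ends of
the block. The factors $h$ telescope and do not depend on $u$. Let
$Z_a(s,t)$ be the total weight of the paths from $\rho_a(s)$ to
$\rho_a(t)$ inside basin $a$, with $Z_a(s,s)=1$.

In Steps 2 to 4 let $u\in V$ and $\|g(u)-g(v)\|<\eta:=\Lambda^{-3}$.
The weight of a step is then within a factor $e^{\eta}$ of its
probability for a walker. By (\ref{eq:osc}), the total weight of all
paths between two points is within a factor $e^{K_1}$ of the
corresponding probability. Hence, for $s\le s'\le t$,
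\begin{equation}\label{eq:Z}
\tfrac\alpha2e^{-\eta(t-s)}\le Z_a(s,t)\le e^{K_1},\qquad
Z_a(s,s')Z_a(s',t)\le Z_a(s,t).
\end{equation}

\emph{Step 2: $\log Z_a(s,t)$ is moderate.} Consider systems of $j$
paths that are distinct at every boundary. A \emph{renewal} is a
boundary $t$ where they occupy the set
$\{\rho_1(t),\ldots,\rho_j(t)\}$. Start $j$ independent walkers with a
renewal at $s$. Let $I(s,t)$ be the probability that they form such a
system up to a next renewal at $t$, and that one of them changes basin
on the way.

By (\ref{eq:doeblin}), each step produces a renewal or a coincidence
with probability at least $\alpha^j$. So
$I(s,t)\le(1-\alpha^j)^{t-s-1}$. Walkers started with a renewal at $0$
reach a renewal at $s$, with no change of basin, with probability at
least $(\alpha/2)^j$. Their first change lies between only one pair of
consecutive renewals, so $\sum_{s<t}I(s,t)\le(2/\alpha)^j$. Use the
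second bound for $t-s\le\Lambda^2$ and the first otherwise. This gives
\[
\sum_{s<t}I(s,t)e^{2j\eta(t-s)}=O(1).
\]

By (\ref{eq:Z}), the pieces counted in $I(s',t')$ have total weight at
most $O(1)I(s',t')e^{2j\eta(t'-s')}\prod_aZ_a(s',t')$. Classify the
systems from a renewal at $s$ to a renewal at $t$ by the positions of
such pieces. By the second part of (\ref{eq:Z}), their total weight is
at most
\[
\prod_aZ_a(s,t)\prod_{s'<t'}
\bigl(1+O(1)I(s',t')e^{2j\eta(t'-s')}\bigr)=O(1)\prod_aZ_a(s,t).
\]
By (\ref{eq:ratio}), this total is at least
$N^{-O(1)}F_j(u,w')/F_1(v,w')^j$, where $w'$ is the string between $s$
and $t$. That is at least $e^{-O(K_1)}$ by (\ref{eq:osc}). Together
with (\ref{eq:Z}), this gives $|\log Z_a(s,t)|=O(K_1)$.

\emph{Step 3: $\log Z_a(s,t)$ is a sum of local terms.} Write $Z=Z_a$,
and let $H=\lceil\Lambda^2\rceil$, $s\le s'$ and $t=s'+H<T$. Compare
$Z(s,t+1)Z(s',t)$ with $Z(s,t)Z(s',t+1)$. Exchanging the tails of two
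paths at their first meeting matches, with equal weights, the pairs
that meet at a boundary in $[s',t]$. Let $\Sigma$ be the weight of all
paths in basin $a$ from $\rho_a(s)$ to boundary $s'$. By
(\ref{eq:doeblin}) and $\eta H=o(1)$, the unmatched pairs have weight
$O(\Sigma(1-\alpha^2)^H)$. By (\ref{eq:doeblin}) and (\ref{eq:Z}), both
products are at least $\Sigma/O(1)$. So their ratio differs negligibly
from $1$. Telescoping, for $t\ge s+H$ and up to a negligible error,
\[
\log Z(s,t)=\log Z(s,s+H)+\sum_{t'=s+H}^{t-1}
\log\frac{Z(t'-H,t'+1)}{Z(t'-H,t')}.
\]
The right side is made of log-sums in $g$ of order at most $H+1$. It is
therefore holomorphic and $O(N)$ on $\|z-g(v)\|<\eta$. For $t<s+H$ this
is true of $\log Z(s,t)$ itself.

\emph{Step 4: few changes of basin.} Let $\mathbb P$ choose a path from
a given state to boundary $T$ with probability proportional to its
weight. This is a Markov chain. A \emph{visit} is a boundary $t$ at
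which the path is at some $\rho_a(t)$. An \emph{excursion} runs from a
visit to the next visit, or to $T$ if there is none. It is
\emph{irregular} if it changes basin. Let $\lambda_a(s)$ be the
probability that the excursion from $\rho_a(s)$ is irregular.

Start from $\rho_a(0)$, and let $B$ be the event that the path stays in
basin $a$ and ends at $\rho_a(T)$. By Step 2, $-\log\mathbb P(B)$ is
moderate. The regular excursions from $\rho_a(s)$ have total
probability $1-\lambda_a(s)$. Hence the expectation of
$\mathbf1_B\prod(1-\lambda_a(s))^{-1}$, with the product over the
visits $s<T$, is at most one. Jensen's inequality gives
\[
\sum_{s<T}\lambda_a(s)\,\mathbb P(s\text{ is a visit}\mid B)
\le-\log\mathbb P(B).
\]
By (\ref{eq:doeblin}) and (\ref{eq:Z}), the excursions inside basin $a$
between visits $s_1<s$ and $s_2>s$ have weight at most
$O(1)((1-\alpha)e^{2\eta})^{s_2-s_1}Z_a(s_1,s)Z_a(s,s_2)$. Summing over
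$s_1$ and $s_2$ gives $Z_a(0,T)\le O(1)Z_a(0,s)Z_a(s,T)$. So the
conditional probabilities above are bounded below, and
$\sum_{a,s}\lambda_a(s)$ is moderate.

From any start, let $\nu$ be the number of irregular excursions.
Expanding $2^\nu$ over subsets of them and using the Markov property
gives $\mathbb E\,2^\nu\le\prod_{a,s}(1+\lambda_a(s))$. Also, $q$ given
consecutive steps produce no visit with probability at most
$e^{2K_1}((1-\alpha)e^\eta)^q$. So for a moderate $q$ independent of
$u$, the paths with more than $q$ irregular excursions, or with $q$
consecutive steps without a visit, have negligible probability. By
(\ref{eq:ratio}) this remains true given the endpoint.

Keep the paths with at most $q$ irregular excursions in which these
excursions, the part before the first visit and the part after the last
visit each have length at most $q$. Group them by these parts. Summing
over what lies between the parts produces at most $q+1$ factors
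$Z_a(s,t)$. Now multiply the matrices of the moderately many runs,
single blocks and the remainder. We conclude that, up to a negligible
error, $\log A_u(w)_{iy}$ is a log-sum of moderate order in the
coordinates of $g$ and the functions $\log Z_a(s,t)$. This log-sum
depends on $v$ but not on $u$.

\emph{Step 5: gluing.} With $\lambda=\Lambda^2/\eta$, put
\[
\chi_v=\Bigl(1+\sum_{i,\pm}
e^{\lambda(\pm(g_i-g_i(v))-\eta/2)}\Bigr)^{-1}.
\]
It differs negligibly from $1$ where $\|g-g(v)\|\le\eta/4$, and from
$0$ where $\|g-g(v)\|\ge3\eta/4$. As a function of $g$, it is
holomorphic and bounded by $1$ for $\|\operatorname{Im}g\|<1/\lambda$.
On all of $V$ one has $|\log Z_a|\le N^2$ by (\ref{eq:osc}). So
$\chi_v\log Z_a(s,t)$ is moderate on $V$ by Step 2. It has degree
$D\Lambda^C$ by Lemma~\ref{le:local} with radius $1/\lambda$: at centres
within $7\eta/8$ of $g(v)$ use Step 3, and at other centres use
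$\Phi=0$.

Append these functions to $g$, for all $v\in V_0$ and all runs, $a$,
$s$ and $t$. There are $N^{O(1)}$ of them. For a centre in the cube of
$v$, and for $u$ within $\eta/8$ of it in the enlarged $g$, Step 4
expresses $\log A_u(w)_{iy}$ as a log-sum of moderate order in the
enlarged $g$, up to a negligible error. One more application of
Lemma~\ref{le:local} finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:fixed}(a)]
Apply Proposition~\ref{pr:step} for $j=m,\ldots,1$. Since $\tau_1=N$,
each $\log A_u(X^n)_{iy}$ with $n\le N$ has degree $\Lambda^{Cm}$. Its
oscillation is moderate. Composing with a Taylor polynomial of the
exponential shows that $A_u(X^n)_{iy}$ is within a factor $2$ of a
polynomial of degree $\Lambda^{Cm}$ on $V$.

The restrictions of all such polynomials to $V_0$ form a space of
dimension $s\le\Lambda^{Cmd}$. As in Auerbach's lemma, choose
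$\theta_1,\ldots,\theta_s\in V_0$ to maximize the absolute determinant
of a basis evaluated at $s$ points. The Lagrange functions are then
bounded by $1$, so $\max_{V_0}|p|\le\sum_l|p(\theta_l)|$ throughout the
space. Consequently
\[
\max_{\theta\in V_0}P_{i,\theta}(X^n)\le4\sum_{l\le s}P_{i,\theta_l}(X^n),
\]
and the points $\theta_l$ do not depend on the data.

Sum $P_{i,\theta_l}(X^n)/P_0(X^n)$ over $i$, $l$ and all groups. This is
a nonnegative supermartingale with initial value $S\le\Lambda^{Cmd}$.
The probability that it ever exceeds $S\Lambda^2$ is at most
$\Lambda^{-2}$. For $N/2\le n\le N$, a discarded parameter has
likelihood at most $e^{-K}F_1(\theta_0,X^n)$. By Markov's inequality
this is below $P_0(X^n)$ outside a negligible event. Hence, with
probability $1-O(\Lambda^{-2})$, one has $\G_n(m)\le Cmd\log\Lambda$ for
all $N/2\le n\le N$. The Borel--Cantelli lemma along the powers of two
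completes the proof.
\end{proof}

\section{Number of clusters}

\begin{proof}[Proof of Theorem~\ref{th:penalty}]
The estimate minimizes $d_m\omega(n)-\G_n(m)$, and $\G_n(m_0)\ge0$.

Let $m<m_0$. For a law $\mu$ on the states put
$P_{\mu,\theta}=\sum_i\mu_iP_{i,\theta}$. By compactness there is an
$\ell$ such that $\|\mu Q-\mu\|\le1/\ell$ implies
$|P_{\mu,\theta}(w)-P_0(w)|>2/\ell$ for some $w$ with $|w|\le\ell$.
Under any $P_{i,\theta}$, let $\mu$ be the empirical law of the labels.
By Azuma's inequality, except with probability exponentially small
uniformly in $\theta$, one has $\|\mu Q-\mu\|\le1/\ell$ and the
frequency of each such $w$ is within $1/\ell$ of $P_{\mu,\theta}(w)$.
Let $B_n$ be the set of strings whose frequencies are within $1/\ell$
of $P_0$. It follows, after rounding as in section 6, that
$\sum_{B_n}\hat P_m$ is exponentially small. Since $X^n\in B_n$
eventually, Markov's inequality and the Borel--Cantelli lemma give
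$\limsup\G_n(m)/n<0$. As $\omega(n)=o(n)$, such an $m$ is eventually
not chosen.

For $m>m_0$ one has $d_m-d_{m_0}\ge(m-m_0)(m+r)/2$ and
$m^2/(m-m_0)\le\max(2m,4m_0^2)$. So Theorem~\ref{th:fixed}(a) gives the
first claim of (b), and excludes every fixed $m>m_0$ in (a). If
$\liminf\omega(n)/\log n>\frac12$, then (\ref{eq:crude}) excludes
simultaneously all $m$ above some constant. This proves the first claim
of (a).

Now take a noise source, and note that $d_m\le2m^2$ for $m\ge r$. Let
$\omega(n)\le c\log n$ with $c$ small. By Theorem~\ref{th:growing}, the
criterion at $m=\lceil10\log n\rceil$ is below $-c\log^3n$ with
probability tending to one. At any fixed $m$ it is at least
$-O(\log n)$ by (\ref{eq:crude}). Hence $\hat m_n\to\infty$ in
probability. Finally let $\omega(n)\le c\,\bar m\log\log n$. By
Theorem~\ref{th:fixed}(b), the criterion at $\bar m$ tends to $-\infty$
in probability, while the multinomial ratio $\G_n(1)$ is bounded in
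probability. Hence $P_0(\hat m_n=1)\to0$.
\end{proof}

\section{Concluding remarks}

The number of parameters does not measure how much a hidden Markov
model overfits. On pure noise each parameter saves a code length of
order $m\log\log n$ when $m$ is large and fixed, and of order $\log n$
once $m$ reaches $10\log n$. So a penalty per parameter of the size
that MDL prescribes is needed when the number of clusters has no prior
bound.

Some questions remain. The critical constant in front of $d_m\log n$
lies in $(0,\frac12]$, and we have not determined it. We have not found
the order of the saving for $m$ tending to infinity more slowly than
$\log n$. The lower bounds are proved for memoryless sources, which is
enough to rule out smaller penalties, whereas the upper bounds hold for
every source.

\end{document}
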